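# When Does PCA Learn Convex Concepts?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Vempala showed that, for Gaussian inputs, the normal subspace of a convex concept is spanned by the smallest principal components of the positive examples. We ask which input distributions have this property. The monotonicity lemma behind his proof turns out to characterize Gaussians, but the algorithm works much more widely. The distribution must be elliptical, and then a conditional kurtosis determines, to within an additive 3, the largest dimension k of normal subspace that PCA always finds. PCA is correct for every k on the uniform distribution over a ball, where it was thought to fail. For the class of logconcave elliptical distributions, the threshold is k = n/3 + O(1). It follows that convex concepts can be learned from any unknown logconcave elliptical distribution in time**

$$\mathrm{poly}(n,1/\epsilon)+n\,(k/\epsilon)^{O(k)}.$$

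**A small change to the algorithm handles spherically symmetric inputs with an arbitrary radial law.**

***Index Terms*—convex concepts; PCA; elliptical distributions; kurtosis; characterization of Gaussians.**

## I. Introduction

Suppose examples in $\mathbb R^n$ come from a distribution $F$ and are labeled by membership in an unknown closed convex set $K$. The *normal subspace* $N$ is the span of the normals of the supporting hyperplanes of $K$. The label of $x$ depends only on the projection $\pi_Nx$. For instance, an intersection of $k$ halfspaces has $\dim N\le k$.

For Gaussian $F$, Vempala [Vem10a] found $N$ by making the data isotropic and taking the smallest principal components of the positive examples. His proof rests on a monotonicity lemma: conditioning a Gaussian on a convex set cannot increase its variance in any direction. He observed that the lemma fails for the uniform distribution on a ball, and concluded that the algorithm does not apply there.

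We ask for which $F$ the lemma holds, and for which $F$ the algorithm is correct. The answers differ, because the lemma compares the positive examples with the whole distribution, while PCA only compares directions within the positive examples. On a ball, conditioning can raise the variance in a relevant direction. We will see that the variance in the irrelevant directions then rises at least as much.

### A. Results

A distribution is *spherical* if it is invariant under orthogonal maps, and *elliptical* if it is an invertible affine image of a spherical one. Except in Theorem 1.2, $F$ has finite nonsingular covariance. Throughout, $1\le k<n$ and $0<\epsilon<1/2$, algorithms succeed with probability $9/10$, and $c,C$ denote absolute constants.

**Theorem 1.1:** Under an unknown logconcave elliptical distribution, a convex set with $\dim N\le k$ can be learned to error $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)+n(k/\epsilon)^{O(k)}$.

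If $3k\le n+1$, or if $F$ is uniform on an ellipsoid, Vempala's algorithm needs no change. From $\tilde O(n)(k/\epsilon)^C$ examples it finds a $k$-dimensional subspace $V$ such that some convex set with normal subspace in $V$ has error at most $\epsilon$.

The next theorem assumes neither a density nor finite moments.

**Theorem 1.2:** Let $F$ be any spherical distribution with no atom at the origin, and let $n\ge 2k+3$. A convex set with $\dim N\le k$ can be learned to error $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)\cdot(k/\epsilon)^{O(k)}$, without knowledge of the radial law.

Both come from our main result, which classifies the distributions on which PCA works. Put $F$ in isotropic position, and let $\Sigma_K$ be its covariance conditioned on $K$. Say that PCA is *correct in rank $k$* if the following holds whenever $F(K)>0$ and $\dim N\le k$: the subspace $N$ is invariant under $\Sigma_K$, and no eigenvalue on $N$ exceeds an eigenvalue on $N^\perp$. For spherical $F$ and $1\le j<n$, define the conditional kurtosis

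$$\kappa_j=\operatorname{ess\,sup}\ \frac{\mathbb E(x_n^4\mid x_1,\dots,x_j)}{\mathbb E(x_n^2\mid x_1,\dots,x_j)^2}.$$

A Gaussian has $\kappa_j=3$.

**Theorem 1.3:** Let $F$ be isotropic.

(a) If PCA is correct in rank $k$, then $F$ is spherical.

Now let $F$ be spherical with no atom at the origin.

(b) If $\kappa_k\le 3+3/k$, then PCA is correct in rank $k$. Moreover, if a direction $u\in N$ has the same variance under $\Sigma_K$ as the directions in $N^\perp$, then the label is almost surely a function of $\pi_{u^\perp}x$.

(c) If PCA is correct in rank $k\ge3$, then $\kappa_{k-1}\le 3+3/(k-2)$.

(d) Let $k_0$ be the largest $j<n$ with $\kappa_j\le3+3/j$, or $0$ if there is none. Then PCA is correct in every rank $k\le k_0$ and in no rank $k\ge k_0+4$.

This gives the following for standard families and their affine images.

| Distribution | Correct if | Incorrect if |
|---|---|---|
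| Ball, sphere, or density $\propto e^{-\psi(\lVert x\rVert^2)}$ with $\psi$ convex | $k<n$ | never |
| Any logconcave spherical law | $3k\le n+1$ | depends on the law |
| Density $\propto e^{-\lVert x\rVert}$ | $3k\le n+1$ | $3k>n+6$ |
| Student's $t$ with $\nu>2$ degrees of freedom | $k\le\nu-4$ | $k>\nu-1$ and $k\ge3$ |

Monotonicity itself extends to no other distribution, even if it is required only for halfspaces.

**Theorem 1.4:** Let $n\ge3$, or let $n=2$ and $F$ have no atoms. If conditioning $F$ on a halfspace never increases its variance in any direction, then $F$ is Gaussian.

In one dimension, by contrast, every logconcave law has this property [Vem10a, Lemma 4.3].

## II. Related work

Blum and Kannan [BK97] learned intersections of a constant number of halfspaces over the ball. For $k$ halfspaces through the mean of a logconcave distribution, [Vem10b] achieves roughly $(n/\epsilon)^{O(k)}$. For Gaussians, polynomial regression achieves $n^{O(\log k/\epsilon^4)}$ [KOS08]. In all of these the exponent of $n$ grows with $k$; see [PV26] for a recent account.

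A fixed exponent is known for Gaussians [Vem10a], [DKS18]. It is also known, under moment conditions, when $\pi_Nx$ is independent of $\pi_{N^\perp}x$ [VX11], but the only spherical laws with this independence are Gaussian. If $K$ is a cone with apex at the origin, spherical examples can be rescaled to be Gaussian. For other convex sets, rescaling changes the labels. We know of no published counterpart of Theorems 1.1 and 1.2, even for the ball.

Elliptical symmetry is a standard hypothesis in sufficient dimension reduction [Li91], [CW91], where it makes $N$ an invariant subspace. It does not say where in the spectrum $N$ lies. Our proofs of Theorems 1.3(a) and 1.4 end with classical characterizations by conditional means and variances [Eat86], [Kel70]. The new step is to derive those identities from the behavior of PCA or from an inequality.

Lemma 4.4 uses the known method of linearizing a Brunn–Minkowski type inequality [BL09], [Ngu14]. For densities that are powers of $1\pm\|y\|^2$, including marginals of the ball, it can be deduced from Nguyen's inequalities [Ngu14]. What we add is the kurtosis criterion, its near converse, and the application to PCA. The passage from a near-extremizer to approximate integration by parts follows [CF20]. The boundary integrals in Proposition 4.6 are geometric influences [KMS12], and the thin cones in Section IV-D are the needles of localization [KLS95].

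## III. Algorithm

The first procedure is that of [Vem10a].

> **Spectral-Subspace**
> 1. Let $\hat\Sigma$ be the empirical covariance of all examples, and set $T=\hat\Sigma^{-1/2}$.
> 2. Let $\hat\Sigma^+$ be the empirical covariance of the positive examples about their own mean.
> 3. Output $V=T\hat V$, where $\hat V$ is spanned by the $k$ lowest eigenvectors of $T\hat\Sigma^+T$.

For some spherical laws it fails even on two halfspaces. Take an equal mixture of $N(0,I)$ and $N(0,\sigma^2I)$, with $K=\{x_1,x_2\ge-\sqrt\sigma\}$. As $\sigma\to0$, the positive distribution puts mass $4/5$ at the origin and $1/5$ on a Gaussian quadrant. Its variance tends to $1/5$ on $N^\perp$ and to $\frac15(1+\frac6{5\pi})$ along $(e_1+e_2)/\sqrt2$. So a relevant direction is the *largest* principal component. The remedy is to center each shell separately.

> **Shell-Subspace**
> 1. Use the norms of $L$ examples to cut space into $L+1$ shells. Break ties in norm by independent uniform tags.
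> 2. In a fresh sample, replace each positive example $x$ by $x/\|x\|$. Subtract from it the mean of these vectors over the positive examples in its shell.
> 3. Output the span $V$ of the $k$ lowest right singular vectors of the resulting data.

To finish learning, project fresh examples to $V$, lay down a grid, and take the majority label in each cell. After Shell-Subspace, project the vectors $\sqrt n\,x/\|x\|$ and use one grid per shell.

## IV. Analysis

For spherical $F$, the variance of the positive examples is the same in every direction of $N^\perp$. We show that this number bounds the variance of every 1-Lipschitz function of $\pi_Nx$. Linear functions then give the correctness of PCA. Two nonlinear functions, built from the distance to $\partial K$, show that a direction in which the bound is nearly attained has little effect on the labels. The converse comes from testing PCA on slabs and thin cones.

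### A. Preliminaries

The first two lemmas are known.

**Lemma 4.1** ([Bor75], [BL76]): Let $\varphi:\mathbb R^j\times\mathbb R\to(0,\infty]$ be convex, and suppose $\Phi(t)=\int\varphi(y,t)^{-b}dy$ is finite. If $b=j$, then $\Phi$ is quasiconcave. If $b>j$, then $\Phi^{-1/(b-j)}$ is convex.

**Lemma 4.2:** Logconcavity is preserved by marginals and convex restrictions. In addition:

(i) An isotropic logconcave density is at most $1$ on $\mathbb R$ and at most $C$ on $\mathbb R^2$ [LV07].

(ii) With probability $0.99$, $\tilde O(n/\xi^2)$ samples estimate the variance of a logconcave law in every direction to within a factor $1\pm\xi$ [Rud99], [LV07].

(iii) If $\psi$ is integrable and logconcave on $[0,\infty)$, then $p\mapsto\Gamma(p)^{-1}\int_0^\infty r^{p-1}\psi(r)\,dr$ is logconcave for $p>0$ [Bor73].

(iv) Let $P$ have logconcave density $\psi$, with $\mathbb E\|x\|^2\le R^2$, and let $\Omega$ be the interior of its support. For convex $K$, we have $\int_{\partial K\cap\Omega}\psi\ge(c/R)\min\{P(K),1-P(K)\}$ [KLS95].

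We write $\omega$ for the outer unit normal of a convex set.

**Lemma 4.3:** Let $\psi\ge0$ be a nonincreasing function of the norm on $\mathbb R^j$, with integral $A$ over a hyperplane through $0$. For a convex set $S$ with interior and a unit vector $u$,
$$\int_{\partial S}|\omega\cdot u|\,\psi\le2A.$$
The points within distance $\delta$ of $\partial S$ have $\psi$-mass at most $4jA\delta$.

*Proof:* Almost every line parallel to $u$ meets $\partial S$ at most twice, and $\psi$ is largest on the line where it crosses $u^\perp$. This gives the first bound. Summing over a basis gives $\int_{\partial S}\psi\le2jA$. Now apply the coarea formula to the signed distance from $\partial S$, whose level sets bound convex sets. ∎

Let $F$ be spherical, with finite variance and no atom at $0$. Set $U=\|x\|^2/2$ and $s^*=\operatorname{ess\,sup}U$. For $a,s>0$, define
$$h_a(s)=\frac1{\Gamma(a)}\,\mathbb E\left[(U-s)^{a-1}U^{1-n/2}\,\mathbf 1_{U>s}\right].$$
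By Fubini's theorem, $h_{a+1}(s)=\int_s^\infty h_a$.

For $j<n$, put $y=(x_1,\dots,x_j)$, $z=x_n$, $a=(n-j)/2$ and $s=\|y\|^2/2$. Given $U$, the density of $y$ is a constant times $(U-s)^{a-1}U^{1-n/2}\mathbf 1_{U>s}$. Given also $y$, the other $2a$ coordinates are uniform on a sphere of squared radius $2(U-s)$. Hence

$$y\text{ has density}\propto h_a(s),\qquad \mathbb E(z^2\mid y)=\frac{h_{a+1}(s)}{h_a(s)},\qquad \mathbb E(z^4\mid y)=\frac{3h_{a+2}(s)}{h_a(s)}.\tag{1}$$

Finite variance makes $H=h_{a+2}$ finite when $j\ge2$. Whenever $H$ is finite, $H'$ is locally absolutely continuous and the conditional kurtosis is $3HH''/(H')^2$. So for $b>0$,

$$\kappa_j\le3+3/b\iff h_{a+2}\text{ is finite and }h_{a+2}^{-1/b}\text{ is convex on }(0,s^*).\tag{2}$$

### B. A comparison inequality for spherical distributions

In this subsection $F$ is isotropic and spherical, has no atom at $0$, and satisfies $\kappa_k\le3+3/k$. Let $F(K)>0$ and $\dim N\le k$. Rotate so that $N$ lies in the span of the first $k$ coordinates, and regard $K$ as a subset of $\mathbb R^k$. Use the notation above with $j=k$. A subscript $K$ denotes conditioning on $K$.

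**Lemma 4.4:** Every Lipschitz function $f:\mathbb R^k\to\mathbb R$ satisfies
$$\operatorname{Var}_Kf(y)\le\mathbb E_K\left[z^2\,\|\nabla f(y)\|^2\right].$$

*Proof:* Let $H=h_{a+2}$. By (1), the claim is
$$\min_m\int_K(f-m)^2H''(\|y\|^2/2)\,dy\ \le\ \int_K\|\nabla f\|^2\,|H'(\|y\|^2/2)|\,dy.\tag{3}$$
By exhaustion and mollification, we may assume that $K$ is a compact subset of $\{\|y\|^2/2<s^*\}$ and that $f$ is smooth. By (2), $\varphi=H^{-1/k}$ is convex. It is also strictly increasing.

Suppose first that $\varphi$ is smooth, positive, convex and strictly increasing on a neighborhood of $[0,\max_K\|y\|^2/2]$. Subtract a constant from $f$ so that $\int_KfH'=0$. Fix $\delta>0$ and set
$$q(y,t)=\frac{\|y\|^2}2+tf(y)+\frac{t^2}2\left(\|\nabla f(y)\|^2+\delta\right).$$
At $t=0$, its Hessian is
$$\begin{pmatrix}I&\nabla f\\ \nabla f^T&\|\nabla f\|^2+\delta\end{pmatrix}\succ0.$$
So $q$, and with it $\varphi\circ q$, is convex on $K\times[-t_0,t_0]$ for some $t_0>0$. By Lemma 4.1, $\Phi(t)=\int_KH(q(y,t))\,dy$ is quasiconcave near $0$. Since $\Phi'(0)=\int_KfH'=0$, it follows that
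$$0\ge\Phi''(0)=\int_Kf^2H''-\int_K(\|\nabla f\|^2+\delta)\,|H'|.$$
Letting $\delta\to0$ gives (3).

In general, apply this to a mollification of $\varphi(\cdot+\sigma)$ for small $\sigma>0$. Remove the mollifier, and then let $\sigma\to0$. In each limit the second derivatives converge almost everywhere along a subsequence, and the minimizing $m$ stays bounded. So Fatou's lemma applies on the left of (3). On the right, the derivatives converge uniformly in the first limit, and $|H'(s+\sigma)|\le|H'(s)|$ in the second. ∎

By symmetry, $\Sigma_K$ preserves $N$ and acts on $N^\perp$ as the scalar $\lambda=\mathbb E_Kz^2\le1/F(K)$. Define the *gap*
$$\Delta(w)=\lambda\|w\|^2-\operatorname{Var}_K(w\cdot x).$$
Then $\Delta(w)=\Delta(\pi_Nw)$, and Lemma 4.4 shows that $\Delta\ge0$.

Let $G(y)$ be $\mathbb E(z^2\mid y)$ times the density of $y$. Let $d(y)=\min\{1,\operatorname{dist}(y,K^c)\}$.

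**Lemma 4.5:** For a unit vector $u\in N$, let $D(y)=\sup_{t\in\mathbb R}d(y+tu)$. Then
$$\int_{\partial K}D\,G\,|\omega\cdot u|\ \le\ \frac{3\sqrt{\Delta(u)}}{\mathbb E_Kd}.$$

*Proof:* By Lemma 4.4, the bilinear form
$$\mathcal B(f_1,f_2)=\mathbb E_K[z^2\,\nabla f_1\cdot\nabla f_2]-\operatorname{Cov}_K(f_1,f_2)$$
is positive semidefinite. With $\eta=\sqrt{\lambda\Delta(u)}$, Cauchy–Schwarz gives $|\mathcal B(f,u\cdot y)|\le\eta\operatorname{Lip}(f)$.

By (1), $\partial_uG$ is $-u\cdot y$ times the density of $y$. So with $m=\mathbb E_K(u\cdot y)$,
$$\mathcal B(f,u\cdot y)=\frac1{F(K)}\int_K\partial_u(Gf)+m\,\mathbb E_Kf.$$
For bounded Lipschitz $f$, integration along lines turns the integral into $\int_{\partial K}Gf\,\omega\cdot u$, since $G$ vanishes at infinity.

First take $f=d$, which vanishes on $\partial K$. This gives $|m|\le\eta/\mathbb E_Kd$. Next take
$$f(y)=\sup_{t\ge0}d(y-tu)-\sup_{t\ge0}d(y+tu).$$
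This function is 2-Lipschitz and $|f|\le1$. It equals $D$ at the upper end of a chord of $K$ parallel to $u$, and $-D$ at the lower end. Hence
$$\int_{\partial K}DG\,|\omega\cdot u|\le F(K)(2\eta+|m|)\le\frac{3F(K)\,\eta}{\mathbb E_Kd}.$$
Finally, $F(K)\sqrt\lambda\le1$. ∎

### C. Where PCA works

*Proof of Theorem 1.3(b):* Correctness is the inequality $\Delta\ge0$. Suppose $\Delta(u)=0$. Almost every line parallel to $u$ that meets $K$ has $D>0$. By Lemma 4.5, $G$ vanishes at the finite endpoints of almost every such chord. These endpoints therefore lie outside the open ball $\{\|y\|^2/2<s^*\}$, which carries the law of $y$. So within that ball, the label is constant on almost every line parallel to $u$. ∎

Sampling requires a quantitative form of this argument. We do not optimize the exponent.

**Proposition 4.6:** In the setting of Section IV-B, let $F$ be logconcave and $F(K)\ge\epsilon$. Let $\dim V\le k$, and suppose $\Delta(w)\le c(\epsilon/k)^{70}$ for every unit vector $w\perp V$. Then some convex $K'$ with normal subspace in $V$ satisfies $F(K\triangle K')\le\epsilon$.

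*Proof:* Pass to the marginal on a subspace of dimension $\min\{n,2k+1\}$ containing $N+V$. This preserves the hypotheses, so assume $n\le2k+1$. We now regard $K$ as a subset of $\mathbb R^n$. Let $\rho$ be the density of $F$. Put $\gamma=c_1(\epsilon/n)^5$ for a small constant $c_1$, and choose $c$ so that $\Delta(w)\le\gamma^{14}$ for unit $w\perp V$.

*Step 1: a small gap implies a small influence.* Let $I(w)=\int_{\partial K}|\omega\cdot w|\,\rho$. We claim that for every unit $w$,
$$I(w)\le Cn\gamma+18\gamma^{-6}\sqrt{\Delta(w)}.\tag{4}$$
Both $I$ and $\sqrt\Delta$ are homogeneous of degree one and depend only on $\pi_Nw$. So it suffices to treat a unit vector $u\in N$.

By Lemmas 4.2(i) and 4.3 and Markov's inequality, the points within $\gamma$ of $\partial K$ or of norm above $1/\gamma$ have mass at most $4n\gamma+n\gamma^2\le\epsilon/2$. Thus $\mathbb E_Kd\ge\gamma/2$, and some $x_0\in K$ has $d(x_0)\ge\gamma$ and $\|x_0\|\le1/\gamma$.

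Let $P$ and $p_0$ be the projections of $K$ and $x_0$ to $u^\perp$. For $p\in P$, let $\beta(p)\le2\rho(p)$ be the sum of $\rho$ over the finite endpoints of the chord above $p$. Then $I(u)=\int_P\beta$, and Lemma 4.5 gives
$$\int_Pz^2D\,\beta\le6\sqrt{\Delta(u)}/\gamma.\tag{5}$$

Consider the measure $\rho(p)\,dp$ on $u^\perp$. Its one-dimensional marginals have density $\rho_2(0,t)\le C$, where $\rho_2$ is the planar marginal of $\rho$. Their second moment is $\pi^{-1}\mathbb E\sqrt{x_1^2+x_2^2}\le1$.

Call $p\in P$ *bad* if $\|p\|>1/\gamma$, or $|z|<\gamma$, or $p$ is within $\gamma$ of $\partial P$. By the preceding bounds and Lemma 4.3, bad points contribute at most $Cn\gamma$ to $I(u)$.

If $p$ is not bad, then $p+\frac{\gamma^2}2(p-p_0)\in P$. The function $D$ is concave and nonnegative on $P$, and $D(p_0)\ge\gamma$. Hence $D(p)\ge\gamma^3/3$, and so $z^2D(p)\ge\gamma^5/3$. With (5), this proves (4).

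*Step 2: discard the normals far from $V$.* Summing (4) over an orthonormal basis of $V^\perp$ gives
$$\int_{\partial K}\|\pi_{V^\perp}\omega\|\,\rho\le Cn^2\gamma.$$
Let $\tilde K\supseteq K$ be the intersection of those supporting halfspaces $\{\omega\cdot x\le b_\omega\}$ of $K$ with $\|\pi_{V^\perp}\omega\|\le\sqrt\gamma$. At a point of $\partial K$ interior to $\tilde K$, the normal violates this condition. So the integral of $\rho$ over that part of $\partial K$ is at most $Cn^2\sqrt\gamma$.

Apply Lemma 4.2(iv) to $F$ conditioned on $\tilde K$, with $R^2=n/\epsilon$:
$$\min\{F(K),F(\tilde K\setminus K)\}\le Cn^{5/2}\sqrt{\gamma/\epsilon}\le\epsilon/2.$$
Since $F(K)\ge\epsilon$, we get $F(\tilde K\setminus K)\le\epsilon/2$.

*Step 3: project.* Let $K'=\{x:\pi_Vx\in\tilde K\}$ and $\delta=\gamma^{1/4}$. If $\|x\|\le1/\delta$, replacing $x$ by $\pi_Vx$ changes each retained $\omega\cdot x$ by at most $\delta$. If also $x\in\tilde K\triangle K'$, then $|\inf_\omega(b_\omega-\omega\cdot x)|\le\delta$. Such a point is within $2\delta$ of the boundary of $\bigcap_\omega\{\omega\cdot x\le b_\omega+\delta\}$. By Lemma 4.3,
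$$F(\tilde K\triangle K')\le n\delta^2+8n\delta\le\epsilon/2.\qquad∎$$

### D. Where PCA fails

*Proof of Theorem 1.3(a):* Fix orthonormal vectors $u,v$. Let $P$ be the law of $u\cdot x$, and let $\phi(t)=\mathbb E(v\cdot x\mid u\cdot x=t)$. Correctness implies that $u\cdot x$ and $v\cdot x$ are uncorrelated on every slab $\{b_1\le u\cdot x\le b_2\}$. That is,
$$\iint_{b_1\le t'<t\le b_2}(t-t')(\phi(t)-\phi(t'))\,dP(t')\,dP(t)=0.$$
The integrand defines a finite signed measure on $\{t'<t\}$. The domains of integration are closed under intersection, exhaust this half-plane, and generate its Borel sets. So the measure is zero. Hence $\phi$ is almost surely constant, and the constant is $0$.

The characteristic function therefore satisfies $\partial_v\hat F(ru)=0$ for all $r$ and all $v\perp u$. So it is constant on spheres. ∎

*Proof of Theorem 1.3(c):* Let $a=(n-k)/2$. Fix $s\in(0,s^*)$ that is not an atom of $U$, and $p\in\mathbb R^{k-1}$ with $\|p\|^2/2=s$. Put
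$$g(t)=h_a(s+t^2/2),\qquad \bar g(t)=h_{a+1}(s+t^2/2)=\int_{|t|}^\infty rg(r)\,dr.$$
Thus $g$ is proportional to the density of $x_k$ given $(x_1,\dots,x_{k-1})=p$. Its moments $\mu_i=\int t^ig$ are finite for $i\le4$, because $k-1\ge2$. By Fubini's theorem, $\int\bar g=\mu_2$ and $\int t^2\bar g=\mu_4/3$.

For $\tau,\eta>0$, consider the truncated cone
$$K_\eta=\{(p+\eta(1+\tau t)b,\ t):\ b\in\mathbb R^{k-1},\ \|b\|\le1,\ |t|\le1/\tau\}\subset\mathbb R^k.$$
In the coordinates $(b,t)$, its volume element is $\eta^{k-1}w(t)\,db\,dt$, where $w(t)=(1+\tau t)^{k-1}\mathbf 1_{|t|\le1/\tau}$. As $\eta\to0$, the line obtained by fixing $b$ tends to $\{p\}\times\mathbb R$, uniformly in $b$.

On a line at distance $\sqrt{2s'}$ from the origin, $h_a$ induces the measure $h_a(s'+t^2/2)\,dt$ in arc length. This is a mixture over $U>s'$ of dilates of a fixed law by $\sqrt{U-s'}$, with weights proportional to $(U-s')^{a-1/2}U^{1-n/2}$. By dominated convergence it is weakly continuous at $s'=s$, and the same holds for $h_{a+1}$. The limits have no atoms, so the jump of $w$ causes no difficulty.

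Correctness gives $\operatorname{Var}_{K_\eta}(x_k)\le\mathbb E_{K_\eta}x_n^2$. Using (1) and letting $\eta\to0$, we get
$$\int gw\cdot\int(t^2g-\bar g)\,w\le\left(\int tgw\right)^2.\tag{6}$$

Now let $\tau\to0$. The function $t^2g-\bar g$ is even and has integral zero. So in the second integral we may replace $w$ by $w_e-1$, where $w_e$ is the even part of $w$. On all of $\mathbb R$ we have $|w_e-1|\le2^k\tau^2t^2$, and the odd part of $w$ is at most $2^k\tau|t|$ in absolute value. Dominated convergence gives
$$\int gw\to\mu_0,\qquad\frac1\tau\int tgw\to(k-1)\mu_2,\qquad\frac1{\tau^2}\int(t^2g-\bar g)w\to\binom{k-1}2\frac{2\mu_4}3.$$
So (6) yields $\mu_0\mu_4/\mu_2^2\le3(k-1)/(k-2)$. The left side is the conditional kurtosis at $p$, and only countably many values of $s$ were excluded. ∎

*Proof of Theorem 1.3(d):* The first claim follows from (b). Suppose PCA is correct in rank $k\ge4$, and let $a=(n-k+1)/2$. By (c) and (2), $h_{a+2}^{-1/(k-2)}$ is convex. Since $h_{a+3}(s)=\int_0^\infty h_{a+2}(s+t)\,dt$, Lemma 4.1 shows that $h_{a+3}^{-1/(k-3)}$ is convex. The integral is finite because convexity forces $h_{a+2}(t)=O(t^{-(k-2)})$. By (2), $\kappa_{k-3}\le3+3/(k-3)$, so $k\le k_0+3$. ∎

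*The table.* Given $x_1,\dots,x_j$, the remaining $l=n-j$ coordinates are spherical. If $r$ is their norm, the conditional kurtosis is
$$\frac{3l}{l+2}\cdot\frac{\mathbb Er^4}{(\mathbb Er^2)^2}.$$

- For the sphere, this is below $3$.
- For a density that is logconcave in $\|x\|^2$, including the ball, Lemma 4.2(iii) in the variable $r^2$ bounds it by $3$.
- For a logconcave density, Lemma 4.2(iii) in the variable $r$ bounds it by $3+6/(l+1)$. The density $e^{-\|x\|}$ approaches this bound as $(x_1,\dots,x_j)\to0$.
- For Student's law, the conditional law is Student's with $\nu+j$ degrees of freedom. So $\kappa_j=3+6/(\nu+j-4)$ when $\nu+j>4$.

Substituting these values in (b) and (c) gives the table.

### E. Only Gaussians are monotone

*Proof of Theorem 1.4:* Assume $F$ is isotropic. By taking limits, the hypothesis holds for both open and closed halfspaces. For a halfspace $S$, put
$$v=\mathbb E[x\mathbf 1_S],\qquad M=\mathbb E[(xx^T-I)\mathbf 1_S].$$
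For the complement of $S$, these quantities are $-v$ and $-M$. Applying the hypothesis to both sides gives
$$-\frac{vv^T}{1-F(S)}\preceq M\preceq\frac{vv^T}{F(S)}.$$
If $q\perp v$, then $q^TMq=0$. So $q$ lies in the kernel of the positive semidefinite matrix $vv^T/F(S)-M$. Hence
$$q\cdot v=0\ \Longrightarrow\ Mq=0.\tag{7}$$
This also holds, trivially, when $F(S)\in\{0,1\}$.

Suppose $n\ge3$ and $F$ has an atom of mass $\alpha$ at $p$. Almost every hyperplane through $p$ carries no other mass. Closing an open side of such a hyperplane adds $\alpha p$ to $v$ and $\alpha(pp^T-I)$ to $M$. For a nonzero $q$ orthogonal to $v$ and $p$, (7) gives $\alpha q=0$, a contradiction. So $F$ has no atoms in either case of the theorem.

For independent samples $x,x'$, the average of $\Pr(u\cdot x=u\cdot x')$ over unit vectors $u$ is therefore zero. So $z=u\cdot x$ has no atoms for almost every $u$. Fix such a $u$ and a unit vector $q\perp u$, and let
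$$\Psi(b)=\mathbb E[(q\cdot x)(z-b)_+].$$
This function is continuously differentiable. By isotropy, it tends to $0$ at both ends of the line. For $S=\{z>b\}$,
$$\Psi'(b)=-q\cdot v,\qquad\Psi(b)=u^TMq-b\,q\cdot v.$$
By (7), $\Psi$ vanishes at each of its critical points, so $\Psi\equiv0$. Thus $q\cdot v=0$ for every $b$, and (7) gives $q^TMq=0$ for every $b$. Equivalently,
$$\mathbb E(q\cdot x\mid z)=0,\qquad\mathbb E((q\cdot x)^2\mid z)=1.$$

The characteristic function now satisfies $\partial_q\hat F(ru)=0$ and $\partial_q^2\hat F(ru)=-\hat F(ru)$. By continuity, these hold for all orthonormal $u,q$. The first identity gives $\hat F(\xi)=\phi(\|\xi\|)$. The second gives $\phi'(r)/r=-\phi(r)$, so $\phi(r)=e^{-r^2/2}$. ∎

### F. Proof of Theorems 1.1 and 1.2

*Proof of Theorem 1.1:* The algorithm is affine invariant, so assume $F$ is isotropic. Suppose first that $3k\le n+1$ or that $F$ is uniform on a ball, so that $\kappa_k\le3+3/k$. If $F(K)<\epsilon$, the empty set serves for any $V$.

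Otherwise, apply Lemma 4.2(ii) to $F$ and to its restriction to $K$. With $\tilde O(n/(\epsilon\xi^2))$ examples, and using $\|\Sigma_K\|\le1/\epsilon$, we get
$$\|T-I\|\le C\xi,\qquad\|T\hat\Sigma^+T-\Sigma_K\|\le C\xi/\epsilon.$$
The top eigenvalue $\lambda$ of $\Sigma_K$ has multiplicity at least $n-k$. By Weyl's inequality, the eigenvalues of $T\hat\Sigma^+T$ on $\hat V^\perp$ are at least $\lambda-C\xi/\epsilon$. So $\Delta=O(\xi/\epsilon)$ on unit vectors of $\hat V^\perp$, and hence also on those of $V^\perp=T^{-1}\hat V^\perp$. With $\xi$ a small multiple of $(\epsilon/k)^{71}$, Proposition 4.6 supplies the required set $K'$.

In the whitened coordinates on $V$, lay a grid of side $c\epsilon/k^{3/2}$ over a ball of radius $C\sqrt{k/\epsilon}$ about the empirical mean. The mass outside the ball is at most $\epsilon$. By Lemma 4.3, so is the mass of the cells meeting $\partial K'$. Thus some union of the $(k/\epsilon)^{O(k)}$ cells has error at most $3\epsilon$. Majority vote minimizes the empirical error among these unions. By Hoeffding's inequality and a union bound, $(k/\epsilon)^{O(k)}$ fresh examples give error at most $4\epsilon$. Now rescale $\epsilon$.

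If $3k>n+1$, use the grid directly in $\mathbb R^n$ after whitening. ∎

*Proof of Theorem 1.2:* Write $x=r\theta$, where $\theta$ has the uniform law $\sigma$ on the unit sphere and is independent of $r$. Let $\xi=(\epsilon/n)^C$ and $L=\lceil C/\xi^2\rceil$. By uniform convergence of the empirical distribution function, with probability $0.99$ every shell $i$ has mass $p_i\le\xi$.

Choose a radius $r_i$ in shell $i$, and let $K_i=K/r_i$. Each ray meets $K$ in an interval, so for each $\theta$ the label is nonconstant on at most two shells. Replacing the labels in shell $i$ by $\mathbf 1_{K_i}(\theta)$ therefore changes a label with probability at most $2\xi$.

For unit $w$, the quadratic form diagonalized by Shell-Subspace is the minimum, over $(m_i)\in[-1,1]^{L+1}$, of the empirical mean of $\mathbf 1_K(x)(w\cdot\theta-m_{i(x)})^2$. By Hoeffding's inequality and a net over $(w,m)$, polynomially many examples put this form uniformly within $O(\xi)$ of
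$$\sum_ip_i\,\sigma(K_i)\operatorname{Var}_{K_i}(w\cdot\theta)=\bar\lambda-\frac1n\sum_ip_i\,\sigma(K_i)\Delta_i(w).$$
Here $\bar\lambda$ does not depend on $w$, and $\Delta_i$ is the gap of $\sqrt nK_i$ under the law of $\sqrt n\,\theta$.

By Theorem 1.3(b) for the sphere, each $\Delta_i$ is nonnegative and vanishes on $N^\perp$. As in the previous proof, $\sum_ip_i\sigma(K_i)\Delta_i(w)=O(n\xi)$ for unit $w\perp V$. Sum over an orthonormal basis of $V^\perp$ and apply Markov's inequality. Outside shells of total mass $\epsilon$, either $\sigma(K_i)<\epsilon$, or $\Delta_i=O(n^2\xi/\epsilon^2)$ on all unit vectors of $V^\perp$.

The marginal of $\sqrt n\,\theta$ on a $(2k+1)$-dimensional subspace containing $N+V$ has density proportional to $(n-\|y\|^2)^{(n-2k-3)/2}$ on $\{\|y\|^2<n\}$. It is isotropic and logconcave, and has $\kappa_k\le3$. So in each remaining shell, Proposition 4.6 or the empty set gives a convex concept in $\pi_V\theta$ with error at most $\epsilon$. The grid argument, now with $(L+1)(k/\epsilon)^{O(k)}$ cells, achieves total error $O(\epsilon)$. ∎

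## V. Discussion

The monotonicity lemma and the algorithm built on it have different ranges of validity. The lemma holds only for Gaussians. The algorithm needs elliptical symmetry and tolerates a conditional excess kurtosis of about $3/k$.

Theorem 1.3 leaves up to three ranks undecided for each distribution, and we do not know an exact criterion. The cones that witness failure in part (c) may have very small probability, so a weaker, averaged condition might suffice for learning to a fixed error. The example in Section III shows that some condition beyond symmetry is still needed. Two further questions are whether Theorem 1.4 holds for planar distributions with atoms, and whether Theorem 1.2 extends to an unknown center and shape with no assumption on the radial law.
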